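\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\INF}{\mathsf{INF}}
\newcommand{\SAR}{\Sigma_{\mathsf{AR}}}
\newcommand{\SRW}{\Sigma_{\mathsf{RW}}}

\title{\bf A Short Proof of Consistency for Detecting Abrupt Changes under Local Fluctuations and Autocorrelated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DeCAFS method of Romano, Rigaill, Runge and Fearnhead finds abrupt changes in a mean that drifts like a random walk and is observed with AR(1) noise. Its main statistical guarantee is that it recovers the number and positions of the changes under in-fill asymptotics, even when the covariance is mis-specified. We give a short, self-contained proof of this theorem. One Gaussian moment generating function bounds the probability of selecting any given segmentation, and the binomial theorem adds up these bounds. The argument needs no upper limit on the number of fitted changes. A few more lines improve the location error for uncorrelated noise from $(\log n)^2$ to $O_P(1)$. We also shorten the proof of the order-preservation theorem on which the DeCAFS algorithm is based.
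\end{abstract}

\section{Introduction}

Many time-series drift slowly between their abrupt changes, or are measured with serially correlated errors. A method that ignores these features tends to explain them by adding changepoints. \citet{RRRF} addressed this with DeCAFS, which minimises a penalised cost built from a random walk model for the drift and an AR(1) model for the errors. They proved that it is consistent for any penalty $C\alpha\log n$ with $C>2$, where $\alpha$ bounds the factor by which the true covariance exceeds the assumed one. Our aim is a simpler proof of that result, their Theorem 2. Throughout, references to their results are to the arXiv version of May 2020.

For independent noise, consistency of penalised least squares goes back to \citet{Yao}, who assumed a known limit on the number of changes. \citet{Tickle} and \citet{Zheng} remove the limit by cutting the data into regions and bounding the cost on each. Their arguments use a cost that is additive over segments, which the DeCAFS cost is not.

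The only earlier proof we know for DeCAFS is the original one. It compares a candidate segmentation with the true one by way of auxiliary segmentations that merge the two. Spurious changes are controlled through the eigenvalue representation of a Gaussian quadratic form and a chi-squared tail inequality. Missed changes are controlled by writing a difference in costs as a squared projection of the data, showing that this projection is optimal, and using a Gaussian tail inequality. This leads to three union bounds, each applied for every number of changes up to a fixed maximum.

We replace all of these probability estimates by one. For every segmentation $S$,
\[
\Pr(S\text{ is selected})\le \text{constant}\times x^{|S|-m^0}e^{-\kappa b(S)},
\]
where $m^0$ is the true number of changes, $b(S)$ is the cost that $S$ would have on noise-free data, $\kappa>0$ is fixed and $nx\to0$. The bound holds whether $S$ has too many changes, too few, or changes in the wrong places. As $\sum_S x^{|S|}=(1+x)^{n-1}\to1$, it can be summed over all segmentations at once. Merged segmentations, optimal projections and the maximum number of changes are no longer needed.

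The ingredients have precedents. The closest is \citet{Rad}, who uses a Chernoff bound for the selection of a wrong support, of known size, in regression with white noise. That bound requires the spectrum of a difference of two projections. We avoid this by comparing with the cost at the true mean, as \citet{Tickle} and \citet{Zheng} do. Summing exponential weights over all models is familiar from \citet{BM}, and adding independent noise to compare two Gaussian laws is a classical device \citep[see][]{Anderson}. From \citet{RRRF} we keep the regression form of the cost, the contrast used to measure a missed change, and the division of incorrect segmentations into two classes. Everything we use from these sources is proved here.

Section \ref{sec:model} defines the estimator. Section \ref{sec:inf} covers the other theorem of \citet{RRRF}, which concerns their algorithm. Section \ref{sec:theory}, which does not depend on Section \ref{sec:inf}, gives the consistency theorem, and Section \ref{sec:disc} is a brief discussion. Complete proofs are in the appendices.

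\section{Modelling and Detecting Abrupt Changes}\label{sec:model}

\subsection{Model}

DeCAFS analyses data $y=(y_1,\ldots,y_n)^T$ under the working model
\[
y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t+\delta_t,\qquad \epsilon_t=\phi\epsilon_{t-1}+\nu_t .
\]
Here $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ and $\nu_t\sim\mathcal N(0,\sigma_\nu^2)$ are all independent, $0\le\phi<1$, and $\epsilon_t$ is stationary. We call $t$ a changepoint if $\delta_{t+1}\ne0$. A segmentation is a subset $S$ of $\{1,\ldots,n-1\}$.

\subsection{Penalised Cost}

Put $\lambda=1/\sigma_\eta^2$ and $\gamma=1/\sigma_\nu^2$. Given a penalty $\beta>0$, DeCAFS minimises
\begin{equation}\label{eq:pen}
\begin{split}
(1-\phi^2)\gamma(y_1-\mu_1)^2+\sum_{t=2}^n\Big[&\gamma\big((y_t-\mu_t)-\phi(y_{t-1}-\mu_{t-1})\big)^2\\
&+\lambda(\mu_t-\mu_{t-1}-\delta_t)^2+\beta\,\mathbf 1_{\delta_t\neq0}\Big]
\end{split}
\end{equation}
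over $\mu_{1:n}$ and $\delta_{2:n}$. Write $\hat S=\{\hat\tau_1<\cdots<\hat\tau_{\hat m}\}$ for the changepoints of a minimiser, with ties broken by any rule.

Let $\cost(S)$ be the minimum of (\ref{eq:pen}), without its $\beta$ terms, subject to $\delta_{t+1}=0$ for $t\notin S$. Then $\hat S$ minimises $\cost(S)+\beta|S|$. If a maximum number of changes $m_{\max}$ is imposed, the minimisation is over $|S|\le m_{\max}$.

\section{The Infimal Convolution}\label{sec:inf}

The algorithm for minimising (\ref{eq:pen}) tracks $Q_t(\mu)$, the smallest penalised cost for $y_{1:t}$ subject to $\mu_t=\mu$. This function is piecewise quadratic, and it is updated using the operation
\[
\INF_{Q,\omega}(\theta)=\min_{u\in\R}\big\{Q(u)+\omega(u-\theta)^2\big\}.
\]
The next result says that this operation can delete pieces but cannot reorder them or add to their number.

\begin{theorem}[\citealp{RRRF}, Theorem 1]\label{thm:inf}
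Suppose $Q_t$ equals the quadratic $q^i$ between $d_i$ and $d_{i+1}$, where $-\infty=d_1<\cdots<d_{s+1}=\infty$. For each $\omega>0$ there are indices $1=i_1<\cdots<i_{s^*}=s$ and a partition of $\R$ into $s^*$ consecutive intervals, such that $\INF_{Q_t,\omega}=\INF_{q^{i_j},\omega}$ on the $j$th interval. The same holds for $\omega=0$, where $\INF_{Q_t,0}$ is constant, if empty intervals are allowed.
\end{theorem}

The original proof convolves each piece restricted to its own interval, and then removes the restrictions by an induction on the one-sided derivatives of $Q_t$. The proof in Appendix \ref{app:inf} avoids both steps by noting that each piece lies above $Q_t$ on the whole line. This property of such cost functions is well known: it is used by \citet{FML}, and by \citet{Bhathena} in the related problem of computing convex conjugates.

\section{Theoretical Properties}\label{sec:theory}

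The covariance assumed by the working model is $\Sigma=\SAR+\SRW$, where
\[
[\SAR]_{jk}=\frac{\sigma_\nu^2}{1-\phi^2}\,\phi^{|j-k|},\qquad [\SRW]_{jk}=\sigma_\eta^2\min\{j,k\}.
\]
Let $V_S=\{g\in\R^n: g_{t+1}=g_t\text{ for all }t\in\{1,\ldots,n-1\}\setminus S\}$, a space of dimension $|S|+1$. As \citet{RRRF} observed, the cost is a weighted residual sum of squares.

\begin{proposition}\label{prop:gls}
For every segmentation $S$, $\ \cost(S)=\min_{g\in V_S}(y-g)^T\Sigma^{-1}(y-g)$.
\end{proposition}

We use the same three conditions as they do.
\begin{itemize}
\item[(C1)] We observe $y=f+\zeta$, where $f$ and $\zeta$ are the values at $1/n,2/n,\ldots,1$ of a fixed step function and of a centred Gaussian process. The step function has $m^0$ non-zero jumps, at $0<r_1<\cdots<r_{m^0}<1$. The set of changepoints of $f$ is $S^0=\{\tau_1^0,\ldots,\tau^0_{m^0}\}$, with $\tau_i^0=\lfloor nr_i\rfloor$.
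\item[(C2)] For positive constants $c_\eta,c_\nu,c_\phi$, the cost uses $\sigma_\eta^2=c_\eta/n$ together with either (i) $\phi=0$ and $\sigma_\nu^2=c_\nu$, or (ii) $\phi=e^{-c_\phi/n}$ and $\sigma_\nu^2=c_\nu(1-\phi^2)$.
\item[(C3)] For some constant $\alpha$ and all large $n$, every eigenvalue of $\Sigma^{-1}\mathrm{Var}(\zeta)$ is less than $\alpha$.
\end{itemize}
We allow any $m_{\max}$ with $m^0\le m_{\max}\le\infty$. Define the \emph{misfit} of a segmentation to be its cost in the absence of noise,
\[
b(S)=\min_{g\in V_S}(f-g)^T\Sigma^{-1}(f-g).
\]
The following is the only probability estimate we need.

\begin{proposition}\label{prop:select}
Assume (C1) and (C3), and let $n$ be large enough for the bound in (C3) to hold. Fix $0<\rho<1$ and put
\[
K=(1-\rho)^{-1/2},\qquad x=Ke^{-\rho\beta/(2\alpha)},\qquad \kappa=\frac{\rho(1-\rho)}{2\alpha}.
\]
Then for every segmentation $S$,
\begin{equation}\label{eq:select}
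\Pr(\hat S=S)\le K^{m^0+1}\,x^{|S|-m^0}\,e^{-\kappa b(S)}.
\end{equation}
\end{proposition}

Each extra change multiplies the bound by $x$, and there are fewer than $n$ places to put it. With $\beta=C\alpha\log n$ we can choose $\rho<1$ so that $nx\to0$ exactly when $C>2$. Segmentations that miss a change are dealt with by the last factor, through a deterministic bound.

\begin{proposition}\label{prop:misfit}
Assume (C1) and (C2). There is a constant $c>0$ for which the following holds for all large $n$. If $1\le h\le\sqrt n$ is an integer and, for some $i$, every $t\in S$ has $|t-\tau_i^0|\ge h$, then
\[
b(S)\ge ch\quad\text{if }\phi=0,\qquad\qquad b(S)\ge cn\quad\text{if }\phi>0.
\]
\end{proposition}

Summing (\ref{eq:select}) over the incorrect segmentations gives the main result. The case of a fixed finite $m_{\max}$ is Theorem 2 of \citet{RRRF}.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3). Let $\beta=C\alpha\log n$ with $C>2$, and let $m^0\le m_{\max}\le\infty$. Put $h_n=0$ if $\phi>0$, and $h_n=\lfloor(\log n)^2\rfloor$ if $\phi=0$. Then, as $n\to\infty$,
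\[
\Pr\Big(\hat m=m^0,\ \max_{i=1,\ldots,m^0}|\hat\tau_i-\tau_i^0|\le h_n\Big)\to1.
\]
\end{theorem}

The case $m_{\max}=\infty$ is the estimator that the DeCAFS algorithm actually computes. The same two propositions also show that for $\phi=0$ the location errors are bounded in probability, as they are for independent noise without drift \citep{YaoAu}.

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem \ref{thm:main} with $\phi=0$, for every integer $k\geq0$,
\[
\limsup_{n\to\infty}\Pr\Big(\hat m\ne m^0\ \text{ or }\ \max_i|\hat\tau_i-\tau_i^0|>k\Big)\le K^{m^0+1}\sum_{j>k}(2j+1)^{m^0}e^{-\kappa cj},
\]
with $K$, $\kappa$ and $c$ as above. The right-hand side tends to zero geometrically as $k\to\infty$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Once the cost is in regression form, the random walk and AR(1) structure enters only through Proposition \ref{prop:misfit}, and there only through the variance of one contrast. For a different working covariance, that variance is the only thing to recompute.

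Gaussianity enters only through the moment generating function (\ref{eq:mgf}) below. In the notation used there, it would be enough to assume $\E e^{a^T\xi}\le e^{\alpha\|a\|^2/2}$ for all $a\in\R^n$. To see this, follow \citet{HKZ} and write $e^{\theta\|P\xi\|^2}=\E_Z\exp\{\sqrt{2\theta}\,(PZ)^T\xi\}$, with $Z\sim\mathcal N(0,I)$ independent of $\xi$. Taking the expectation over $\xi$ first, and using $Pv=0$, gives
\[
\E e^{\theta G(\xi)}\le\E_Z\exp\big\{\alpha\theta\|PZ\|^2+(2\alpha\theta^2-\theta)\|v\|^2\big\},
\]
which equals the right-hand side of (\ref{eq:mgf}). Theorem \ref{thm:main} and Corollary \ref{cor:rate} therefore also hold for noise that is sub-Gaussian in this sense.

\appendix

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Theorem \ref{thm:inf}}\label{app:inf}

Fix a segmentation of $y_{1:t}$. Minimising over the jumps it allows deletes the corresponding $\lambda$ terms from (\ref{eq:pen}). What remains is a quadratic in $\mu_{1:t}$, which is strictly convex because the $\gamma$ terms alone are. Minimising over $\mu_{1:t-1}$ leaves a strictly convex quadratic in $\mu_t$. So $Q_t$ is the minimum of finitely many strictly convex quadratics, one for each segmentation. Each $q^i$ agrees with one of these at infinitely many points, and hence everywhere. Thus $q^i\ge Q_t$ on $\R$, and $q^i(u)=a_iu^2+b_iu+c_i$ with $a_i>0$. In particular $\min Q_t=\min q^i$ for some $i$, which settles the case $\omega=0$.

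Let $\omega>0$. Choose a minimiser $u(\theta)$ of $Q_t(u)+\omega(u-\theta)^2$, and let $i(\theta)$ be the index $i$ with $d_i\le u(\theta)<d_{i+1}$. Since $q^{i(\theta)}\ge Q_t$, with equality at $u(\theta)$, the point $u(\theta)$ also minimises $q^{i(\theta)}(u)+\omega(u-\theta)^2$, with the same minimum value. That is,
\[
\INF_{Q_t,\omega}(\theta)=\INF_{q^{i(\theta)},\omega}(\theta),\qquad u(\theta)=\frac{2\omega\theta-b_{i(\theta)}}{2(a_{i(\theta)}+\omega)}.
\]
The second formula shows that $u(\theta)\to\pm\infty$ as $\theta\to\pm\infty$.

We finish with the standard exchange argument, which is also used in the original proof. For $\theta<\theta'$, the point $u(\theta)$ does at least as well as $u(\theta')$ at $\theta$, and the reverse holds at $\theta'$. Adding these two inequalities gives $(u(\theta')-u(\theta))(\theta'-\theta)\ge0$. Hence $i(\theta)$ is non-decreasing and runs from $1$ to $s$. Its level sets are the required intervals. \hfill$\Box$

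\section{Proofs for Section \ref{sec:theory}}\label{app:theory}

\noindent{\bf Proof of Proposition \ref{prop:gls}.}
Write $\mu=g+e$, where $g\in V_S$ has increments $g_t-g_{t-1}=\delta_t$, and put $a=y-\mu$. Adding $\lambda e_1^2$ to the cost leaves its minimum unchanged, since a constant can be moved from $e$ to $g$. The $\gamma$ terms and the $\lambda$ terms are then the quadratic forms in the densities of the AR(1) process and of the random walk, so the cost is $a^T\SAR^{-1}a+e^T\SRW^{-1}e$.

Fix $g$ and let $w=\Sigma^{-1}(y-g)$. The pairs with $a+e=y-g$ are $a=\SAR w+d$ and $e=\SRW w-d$, for $d\in\R^n$. On substituting, the cross terms cancel and the cost is $w^T\Sigma w+d^T(\SAR^{-1}+\SRW^{-1})d$. Its minimum over $d$ is $w^T\Sigma w=(y-g)^T\Sigma^{-1}(y-g)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:select}.}
Let $\xi=\Sigma^{-1/2}\zeta$, let $P$ be the orthogonal projection onto $\Sigma^{-1/2}V_S$, and let $v=(I-P)\Sigma^{-1/2}f$. Then $P$ has rank $|S|+1$, $Pv=0$ and $\|v\|^2=b(S)$. By Proposition \ref{prop:gls},
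\[
\cost(S)=\|v+(I-P)\xi\|^2=\|\xi\|^2-G(\xi),\qquad\text{where } G(\xi)=\|P\xi\|^2-2v^T\xi-\|v\|^2.
\]
Also $\cost(S^0)\le\|\xi\|^2$, by taking $g=f$. If $\hat S=S$ then $\cost(S)+\beta|S|\le\cost(S^0)+\beta m^0$, and so
\begin{equation}\label{eq:event}
G(\xi)\ge\beta(|S|-m^0).
\end{equation}

The matrix $\mathrm{Var}(\xi)$ is similar to $\Sigma^{-1}\mathrm{Var}(\zeta)$, so $\alpha I-\mathrm{Var}(\xi)$ is positive definite by (C3). We can therefore add an independent centred Gaussian vector to $\xi$ to obtain $\xi'\sim\mathcal N(0,\alpha I)$. As $Pv=0$, the variables $\|P\xi'\|^2\sim\alpha\chi^2_{|S|+1}$ and $v^T\xi'\sim\mathcal N(0,\alpha\|v\|^2)$ are independent. Put $\theta=\rho/(2\alpha)$. The function $e^{\theta G}$ is convex and $\E(\xi'\mid\xi)=\xi$, so Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\E e^{\theta G(\xi)}\le\E e^{\theta G(\xi')}
=(1-2\alpha\theta)^{-(|S|+1)/2}\,e^{(2\alpha\theta^2-\theta)\|v\|^2}
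=K^{|S|+1}e^{-\kappa b(S)}.
\end{equation}
By Markov's inequality, (\ref{eq:event}) has probability at most $e^{-\theta\beta(|S|-m^0)}K^{|S|+1}e^{-\kappa b(S)}$, which is (\ref{eq:select}). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:misfit}.}
There is nothing to prove if $m^0=0$. Otherwise let $\Delta>0$ be the smallest absolute jump of $f$, and take $n$ so large that every true segment has at least $\sqrt n$ points. Write $\tau=\tau_i^0$ and define the contrast $w$ by
\[
w^Tz=\sum_{t=\tau-h+1}^{\tau}(z_{t+h}-z_t),\qquad z\in\R^n.
\]
Every $g\in V_S$ is constant on $\{\tau-h+1,\ldots,\tau+h\}$, so $|w^T(f-g)|=|w^Tf|\ge h\Delta$. By the Cauchy--Schwarz inequality,
\[
b(S)\ge h^2\Delta^2/(w^T\Sigma w).
\]
For the random walk, each of the $h$ differences in the contrast has variance $hc_\eta/n$. Hence $w^T\SRW w\le h^3c_\eta/n$.

If $\phi=0$ then $w^T\SAR w=2hc_\nu$, and $h^2\le n$ gives $b(S)\ge h\Delta^2/(2c_\nu+c_\eta)$.

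If $\phi>0$ we use $h=1$, for which the hypothesis also holds. Then $w^T\SAR w=2c_\nu(1-\phi)\le2c_\nu c_\phi/n$, so $b(S)\ge n\Delta^2/(2c_\nu c_\phi+c_\eta)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Apply Proposition \ref{prop:select} with $2/C<\rho<1$. Then $x=Kn^{-\rho C/2}$, so $nx$ tends to zero as a power of $n$. Summing over all segmentations,
\[
\sum_S x^{|S|}=(1+x)^{n-1}\le e^{nx}.
\]
For large $n$ the windows $W_i=\{t:|t-\tau_i^0|\le h_n\}$ are disjoint. The event in the theorem therefore occurs unless $\hat S$ misses a window, or meets every window and has more than $m^0$ points.

If $S$ misses a window, Proposition \ref{prop:misfit} with $h=h_n+1$ gives $b(S)\ge c(\log n)^2$ for large $n$, whether $\phi=0$ or $\phi>0$. Since $x^{-m^0}\le n^{Cm^0/2}$,
\[
\Pr(\hat S\text{ misses a window})\le K^{m^0+1}\,n^{Cm^0/2}\,e^{-\kappa c(\log n)^2}\,e^{nx}\to0.
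\]
A segmentation of the second kind consists of one point from each window, together with a non-empty set $R$ of $|S|-m^0$ further points. Since $b(S)\ge0$, the probability that $\hat S$ is of this kind is at most
\[
K^{m^0+1}(2h_n+1)^{m^0}\sum_{R\ne\emptyset}x^{|R|}\le K^{m^0+1}(2h_n+1)^{m^0}(e^{nx}-1)\to0.
\]
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:rate}.}
By Theorem \ref{thm:main} we need only consider segmentations $S$ with $m^0$ points, one in each window, whose largest location error $j$ satisfies $k<j\le h_n$. For each $j$ there are at most $(2j+1)^{m^0}$ of these. If the error $j$ occurs in $W_i$, then no point of $S$ is closer than $j$ to $\tau_i^0$, because the other points lie outside $W_i$. Proposition \ref{prop:misfit} gives $b(S)\ge cj$, and so (\ref{eq:select}) gives $\Pr(\hat S=S)\le K^{m^0+1}e^{-\kappa cj}$. Summing over these segmentations and over $j>k$ proves the result. \hfill$\Box$

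\end{document}
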